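# Beyond Rooted Queries: The Limits of Rewritability under Bag Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the bag semantics of ontology-based data access, rooted conjunctive queries (CQs) over *DL-Lite*$_{core}$ ontologies are rewritable to the bag algebra, while CQ answering in general is coNP-hard in data complexity. We determine how far the positive result extends. A CQ is rewritable over every *DL-Lite*$_{core}$ TBox if and only if each of its connected components is rooted or has no homomorphism to a tree. For every other CQ we construct a TBox over which it has no rewriting and is coNP-hard in data complexity for multiplicities given in binary. For unary multiplicities, we prove a trichotomy for connected CQs without repeated role atoms. Such a query is rewritable over every TBox, or it is a star, which is always in LogSpace but not always rewritable, or it is coNP-hard over some fixed TBox.

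## 1 Introduction

In ontology-based data access (OBDA), users query a collection of databases through the vocabulary of an ontology. The approach is practical because, for ontologies in the *DL-Lite* family, queries can be compiled into ordinary database queries [Calvanese et al., 2007].

Nikolaou et al. [2017] gave OBDA a bag semantics, in which duplicates count as they do in SQL. They showed that one particular disconnected CQ is coNP-hard in data complexity over a *DL-Lite*$_{core}$ TBox. They also showed that *rooted* CQs, where every connected component contains an individual or an answer variable, admit universal models and are rewritable to the bag algebra $\mathrm{BALG}^1_\varepsilon$. Later work enriched the ontology language and kept rootedness as the condition on queries [Nikolaou et al., 2019; Cima et al., 2019]. This condition excludes any request to count the occurrences of a constant-free pattern in the whole database.

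**Example 1.** A retailer records one fact per delivery and asks for three totals:

$$
\begin{aligned}
q_1&=\exists x,y.\ \mathsf{ships}(x,y)\wedge \mathsf{owns}(x,y),\\
q_2&=\exists x,y.\ \mathsf{Factory}(x)\wedge \mathsf{ships}(x,y),\\
q_3&=\exists x,y.\ \mathsf{Factory}(x)\wedge \mathsf{ships}(x,y)\wedge\mathsf{Store}(y).
\end{aligned}
$$

None is rooted, and they behave in three different ways. Query $q_1$ is rewritable over every *DL-Lite*$_{core}$ TBox. Query $q_2$ is always in LogSpace, but has no rewriting over some TBox. Query $q_3$ is coNP-hard over a fixed TBox. ◊

We ask which CQs behave well over every *DL-Lite*$_{core}$ TBox, and make the following contributions.

1. We introduce *tethered* CQs, in which every component is rooted or has no homomorphism to a tree. This class strictly contains the rooted CQs and is recognisable in polynomial time. Its queries admit universal models and $\mathrm{BALG}^1_\varepsilon$ rewritings.

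2. We show that no CQ can be added to this class. For each untethered CQ there is a TBox over which it has no rewriting, need not share a universal model with the rooted CQs, and is coNP-hard for binary multiplicities. The first two statements need no complexity assumption.

3. For unary multiplicities, as used by Nikolaou et al., we classify all connected CQs without repeated role atoms. Tethered CQs and stars are in LogSpace over every TBox. Each remaining query is coNP-hard in data complexity over some TBox.

The appendix contains the proofs.

## 2 Preliminaries

**Ontologies.** A *role* is a role name $P$ or its inverse $P^-$. A *concept* is a concept name $A$ or an expression $\exists R$ with $R$ a role. Throughout, a *TBox* $\mathcal T$ is a *DL-Lite*$_{core}$ TBox, that is, a finite set of axioms $C\sqsubseteq D$ and $\mathsf{Disj}(C,D)$ over concepts. An *ABox* $\mathcal A$ is a finite bag of assertions $A(a)$ and $P(a,b)$. An *ontology* is a pair $\mathcal K=\langle\mathcal T,\mathcal A\rangle$.

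An *interpretation* $\mathcal I$ has a domain containing the individuals as distinct elements. It assigns multiplicities $A^{\mathcal I}(u)$ and $P^{\mathcal I}(u,v)$ in $\mathbb N\cup\{\infty\}$, where $0\cdot\infty=0$. We put $(P^-)^{\mathcal I}(u,v)=P^{\mathcal I}(v,u)$ and $(\exists R)^{\mathcal I}(u)=\sum_v R^{\mathcal I}(u,v)$. We write $|X^{\mathcal I}|$ for the sum of all multiplicities of a predicate $X$. Unmentioned multiplicities are 0, so an ABox is also an interpretation.

The interpretation $\mathcal I$ is a *model* of $\mathcal K$ if each assertion has at least its multiplicity in $\mathcal A$ and, for all $u$:

- $C^{\mathcal I}(u)\le D^{\mathcal I}(u)$ for each $C\sqsubseteq D$ in $\mathcal T$;
- $\min(C^{\mathcal I}(u),D^{\mathcal I}(u))=0$ for each $\mathsf{Disj}(C,D)$ in $\mathcal T$.

**Queries.** A *CQ* $q(\mathbf x)$ is a conjunction of concept and role atoms over variables and individuals, in which the variables outside $\mathbf x$ are existentially quantified. Atoms may be repeated. We omit equality atoms: those with an existential variable can be substituted away, and the others only select answer tuples.

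The answer $q^{\mathcal I}(\mathbf a)$ is the sum, over all valuations sending $\mathbf x$ to $\mathbf a$, of the product of the multiplicities of the atoms. The *certain answer* $q^{\mathcal K}(\mathbf a)$ is the minimum of $q^{\mathcal I}(\mathbf a)$ over the models of $\mathcal K$, or $\infty$ if there are none. A model $\mathcal I$ is *universal* for a class of CQs if $q^{\mathcal I}=q^{\mathcal K}$ for all $q$ in the class.

For fixed $q$ and $\mathcal T$, the problem $\mathrm{BagCert}(q,\mathcal T)$ takes $\mathcal A$, $\mathbf a$ and $k\in\mathbb N\cup\{\infty\}$, and asks whether $q^{\langle\mathcal T,\mathcal A\rangle}(\mathbf a)\ge k$. Numbers are in unary unless stated otherwise.

**Graphs.** We view $\mathcal I$ as a labelled graph. It has $P^{\mathcal I}(u,v)$ edges labelled $P$ from $u$ to $v$, and $A^{\mathcal I}(u)$ *marks* labelled $A$ at $u$. An edge labelled $P$ is a *$P$-edge at* its source and a *$P^-$-edge at* its target. A CQ is likewise a graph on its terms, with one edge or mark per occurrence of an atom.

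Paths and cycles ignore direction. A loop is a cycle, and so is a pair of edges with the same ends. A *tree* is a connected graph without cycles. A connected component of a CQ is *rooted* if it contains an individual or an answer variable, and a CQ is rooted if all its components are.

A *homomorphism* maps vertices, edges and marks, preserving labels, sources, targets and the positions of marks. A *match* of $q(\mathbf a)$ is a homomorphism that fixes the individuals and sends $\mathbf x$ to $\mathbf a$. Thus $q^{\mathcal I}(\mathbf a)$ is the number of matches, and it is the product of these numbers over the components of $q$.

**Canonical Models.** Let $\sqsubseteq^*$ be the reflexive and transitive closure of the inclusions in $\mathcal T$. Each satisfiable $\mathcal K$ has a *canonical model* $\mathcal C(\mathcal K)$ [Nikolaou et al., 2017], with the following structure.

- The edges between individuals are those of $\mathcal A$, and $C^{\mathcal C(\mathcal K)}(a)=\max\{D^{\mathcal A}(a)\mid D\sqsubseteq^* C\}$ for each individual $a$.
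- The other elements, called *anonymous*, form trees. Each tree is attached to one individual by one edge.
- If the edge between an anonymous $w$ and its parent is an $R$-edge at $w$, then $C^{\mathcal C(\mathcal K)}(w)$ is 1 when $\exists R\sqsubseteq^*C$, and 0 otherwise.

**Rewritings.** *$\mathrm{BALG}^1_\varepsilon$-queries* are built from atoms by the following operations:

- conjunction, which multiplies multiplicities;
- existential quantification, which sums them;
- adding an equality between an answer variable and a term;
- maximum, sum and truncated difference of two queries with the same answer variables.

A CQ $q$ is *rewritable over* $\mathcal T$ if some such query returns $q^{\langle\mathcal T,\mathcal A\rangle}$ on every $\mathcal A$ with $\langle\mathcal T,\mathcal A\rangle$ satisfiable.

**Fact 2** [Nikolaou et al., 2017]. *Every rooted CQ $q$ is rewritable over every TBox, and $q^{\mathcal K}=q^{\mathcal C(\mathcal K)}$ for satisfiable $\mathcal K$. Comparing the answer to a fixed $\mathrm{BALG}^1_\varepsilon$-query with a threshold is in LogSpace. Satisfiability is the same as under set semantics, and hence is in LogSpace for a fixed TBox.*

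## 3 Tethered Queries

A root prevents a match from lying entirely in the anonymous part of the canonical model. Since that part is a forest, some cycles have the same effect.

**Definition 3.** A component of a CQ is *floating* if it is not rooted and has a homomorphism to a tree. A CQ is *tethered* if it has no floating component.

A walk spells a word over roles: an edge labelled $P$ contributes $P$ when traversed forwards and $P^-$ when traversed backwards. A word is *trivial* if repeatedly cancelling factors $PP^-$ and $P^-P$ makes it empty.

**Proposition 4.** *A component that is not rooted is floating if and only if all its cycles spell trivial words. Whether a CQ is tethered is decidable in polynomial time.*

**Example 5.** Query $q_1$ is tethered, as is every directed cycle and every cycle of odd length. Queries $q_2$ and $q_3$ are floating. So is the cyclic Boolean query
$$q_4=\exists x,x',y,y'.\ P(x,y)\wedge P(x,y')\wedge P(x',y)\wedge P(x',y'),$$
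which maps to a single edge. ◊

**Theorem 6.** *Let $q$ be a tethered CQ. Then $q^{\mathcal K}=q^{\mathcal C(\mathcal K)}$ for every satisfiable $\mathcal K$. For every TBox $\mathcal T$, the query $q$ is rewritable over $\mathcal T$ and $\mathrm{BagCert}(q,\mathcal T)$ is in LogSpace. With binary numbers it is in PTime.*

One might hope to find a variable that always matches an individual and treat it as a root. Such a variable need not exist.

**Example 7.** Let the Boolean CQ $q$ consist of the directed $P$-paths $x_0x_1x_2x_3x_4$ and $x_0y_1y_2x_4$. It is tethered. Take the TBox making $A$, $\exists P$ and $\exists P^-$ equivalent, and the ABox with $P(a,a)$ once and $A(a)$ twice. In the canonical model, $a$ has a loop, an outgoing infinite path and an incoming one. One match sends only $x_0,x_1$ to $a$, and another sends only $x_3,x_4$ to $a$. ◊

The proof therefore compares matches in pairs. It shows that two matches which become equal in some model send a common variable to the same individual.

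## 4 Maximality of Tethered Queries

Fix an untethered CQ $q$. Let $\Sigma$ consist of its predicates, a fresh concept name $W$ and a fresh role name $P_0$. Let $\mathcal T_\Sigma$ contain $W\sqsubseteq C$ and $C\sqsubseteq W$ for all concepts $C$ over $\Sigma$.

A graph $H$ over $\Sigma$ is *balanced* if it satisfies $\mathcal T_\Sigma$. Each vertex $u$ then has a *weight* $d(u)$, which is its number of $R$-edges for each role $R$ and its number of $A$-marks for each concept name $A$. Let $\|H\|=\sum_u d(u)$. Every unit of weight produces a match of each floating component.

**Lemma 8.** *If $F$ is a floating component over $\Sigma$ and $H$ is balanced, then $F^H\ge\|H\|$. Equality holds if all weights are at most 1.*

We can thus make $q$ measure the total multiplicity of a concept that it does not mention. Let $\mathcal T_q$ extend $\mathcal T_\Sigma$ with the following axioms, for $j=1,2$, where all predicates except $W$ are fresh:

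$$
\begin{gathered}
\mathsf{Src}\sqsubseteq\exists Z_j,\qquad \exists Z_j^-\sqsubseteq\mathsf{Cap},\qquad \mathsf{Cap}\sqsubseteq\exists Y,\qquad \exists Y^-\sqsubseteq W,\\
\mathsf{Disj}(\exists Z_1^-,\exists Z_2^-),\qquad \mathsf{Disj}(\mathsf{Src},\exists Z_j^-).
\end{gathered}
$$

Here $\mathsf{Cap}$ is a capacity for incoming edges, and each element may spend it on only one of $Z_1$ and $Z_2$. A model with few matches must divide the capacity given in the ABox as evenly as possible.

**Lemma 9.** *There are a tuple $\mathbf a$, a finite balanced graph $B$ on individuals, an integer $\gamma\ge1$ and a polynomial $p$, strictly increasing on $\mathbb N$, with the following property. Given positive integers $n_1,\dots,n_s,N$ and fresh individuals $o,a_1,\dots,a_s$, let $\mathcal A$ consist of*

- *the graph $B$;*
- *$\mathsf{Cap}(a_i)$ with multiplicity $\gamma n_i$, for each $i$;*
- *$\mathsf{Src}(o)$ with multiplicity $\gamma N$ and $\mathsf{Cap}(o)$ with multiplicity $\|B\|$.*

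*Then $q^{\langle\mathcal T_q,\mathcal A\rangle}(\mathbf a)=p(\kappa)$, where*
$$\kappa=\min_{X\subseteq\{1,\dots,s\}}\Big(\max\big(N,\textstyle\sum_{i\in X}n_i\big)+\max\big(N,\sum_{i\notin X}n_i\big)\Big).$$

Different choices of the numbers give three lower bounds.

**Theorem 10.** *For every untethered CQ $q$:*

1. *some satisfiable ontology with TBox $\mathcal T_q$ has no model that is universal for $q$ together with the rooted CQs;*
2. *$q$ is not rewritable over $\mathcal T_q$, even if duplicate elimination is added to $\mathrm{BALG}^1_\varepsilon$;*
3. *$\mathrm{BagCert}(q,\mathcal T_q)$ is coNP-hard with binary numbers.*

Theorems 6 and 10 combine into our main result.

**Corollary 11.** *The following are equivalent for every CQ $q$:*

1. *$q$ is tethered;*
2. *$q^{\mathcal K}=q^{\mathcal C(\mathcal K)}$ for every satisfiable $\mathcal K$;*
3. *every satisfiable ontology has a model universal for $q$ together with the rooted CQs;*
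4. *$q$ is rewritable over every TBox.*

*Unless P = NP, they are also equivalent to $\mathrm{BagCert}(q,\mathcal T)$ with binary numbers being in PTime for every $\mathcal T$.*

## 5 Data Complexity of Connected Queries

The hardness in Theorem 10 uses large numbers. With unary multiplicities, some untethered queries become tractable.

**Definition 12.** A *star* is a Boolean CQ without individuals in which one variable occurs exactly once in every atom and each other variable occurs only once in the whole query.

A star computes $\sum_u\prod_i C_i^{\mathcal I}(u)$ for some concepts $C_i$. It depends on the degrees of the elements, but not on which elements are adjacent.

**Theorem 13.** *$\mathrm{BagCert}(q,\mathcal T)$ is in LogSpace for every star $q$ and TBox $\mathcal T$.*

**Theorem 14.** *Let $q$ be a connected CQ without repeated role atoms that is neither tethered nor a star. Then $\mathrm{BagCert}(q,\mathcal T)$ is coNP-hard for some TBox $\mathcal T$, with numbers in unary.*

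We prove Theorem 14 by two reductions from Independent Set. Regard concept atoms as pendant edges.

- If the query maps onto a tree of diameter at least 3, as $q_3$ does, a model with few matches must raise the weights of some vertices. Raising two adjacent vertices creates an extra match.
- Otherwise, as for $q_4$, a model with few matches must connect some vertices to a hub. Connecting two adjacent vertices closes a cycle that the query detects.

**Corollary 15.** *With numbers in unary, every connected CQ $q$ without repeated role atoms falls into exactly one of the following cases.*

1. *It is tethered. It is then rewritable and in LogSpace over every TBox.*
2. *It is a star. It is then in LogSpace over every TBox, but not rewritable over some TBox.*
3. *It is neither. It is then coNP-hard over some TBox.*

## 6 Related Work

The closest work is that of Nikolaou et al. [2017; 2019] and its extension to functional roles by Cima et al. [2019]. We use their rewriting of rooted CQs as a subroutine. The device of supplying facts in the ABox so that any further fact raises the count appears in their hardness proof and in that of Kostylev and Reutter [2015]. Those proofs design a query for the reduction, whereas here the query is given. To our knowledge, no connected CQ was known to be hard under bag semantics over *DL-Lite*$_{core}$.

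Query shape has also been studied for counting over set interpretations. Calvanese et al. [2020] prove coNP-hardness for an acyclic disconnected query and, using role inclusions, for an acyclic connected one. They also prove tractability of connected linear queries in a dialect without disjointness. For *DL-Lite*$_{core}$, Bienvenu et al. [2020] show that rooted counting queries are in $\mathrm{TC}^0$ if all non-answer variables are counted, and can be coNP-hard otherwise. Bienvenu et al. [2021] place Boolean atomic counting queries in $\mathrm{TC}^0$, which is the nearest analogue of Theorem 13. These results do not transfer directly to bags, where each copy of a fact needs its own witness.

Several tools are borrowed. Immersions, their pullbacks and the completion of partial permutations are classical in the study of free groups [Stallings, 1983]. The argument that bag queries behave polynomially on symmetric inputs goes back to Grumbach and Milo [1996] and Libkin and Wong [1997]. Kane [2010] uses generating polynomials to solve unary subset sum in logarithmic space.

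## 7 Conclusion and Future Work

Over *DL-Lite*$_{core}$, rewritability and universal models extend from rooted to tethered CQs, and to no further CQ. Our classification for unary multiplicities leaves open the untethered CQs that are disconnected or repeat a role atom. Our lower bounds also use cyclic inclusions and, in most cases, disjointness axioms. TBoxes without these features may admit larger classes of rewritable queries.

## A Appendix

### A.1 Proofs for Section 3

**Proof of Proposition 4.** A closed walk in a tree spells a trivial word, and homomorphisms preserve the words of walks. This gives one direction.

Conversely, fix a spanning tree of the component and a base variable. Let $g(x)$ be the word of the tree path from the base to $x$, read in the free group on the role names. If the fundamental cycles spell trivial words, then $g(y)=g(x)P$ for every atom $P(x,y)$. So $g$ gives a homomorphism to the Cayley graph of the free group with all marks added, which is a tree. It therefore suffices to test the fundamental cycles, which takes polynomial time. ∎

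A homomorphism is an *immersion* if, for all $u$, $R$ and $A$, it is injective on the $R$-edges at $u$ and on the $A$-marks at $u$.

**Lemma 16.** *Let $h:H\to H'$ be an immersion and let $\mu,\nu$ be homomorphisms from a connected graph to $H$. If $h\mu=h\nu$ and $\mu(t)=\nu(t)$ for some vertex $t$, then $\mu=\nu$.*

*Proof.* An $R$-edge at $t$ is sent by $\mu$ and $\nu$ to $R$-edges at the same vertex with the same $h$-image. These edges are equal, so $\mu$ and $\nu$ also agree on the other end. Marks are treated in the same way, and connectedness gives the claim. ∎

The next lemma restates the lemma on enumerated homomorphisms of Nikolaou et al. [2017].

**Lemma 17.** *For every model $\mathcal I$ of $\mathcal K$, there is an immersion $\mathcal C(\mathcal K)\to\mathcal I$ fixing the individuals.*

*Proof.* Map the ABox edges injectively to corresponding edges of $\mathcal I$. For each individual $a$ and concept $C$, we have $C^{\mathcal C(\mathcal K)}(a)\le C^{\mathcal I}(a)$. Hence the marks at $a$ can be mapped injectively, and the remaining $R$-edges at $a$ can be mapped to distinct $R$-edges at $a$ not used by its ABox $R$-edges.

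Now proceed down the trees. If the parent edge of $w$ is an $R$-edge at $w$, then the image of $w$ has positive multiplicity in every $C$ with $\exists R\sqsubseteq^*C$. So the marks and child edges of $w$ can be mapped. Injectivity at $w$ is automatic, since $w$ has at most one edge per role and one mark per name. ∎

**Proof of Theorem 6.** *Universality.* Let $\mathcal I$ be a model and take $h$ from Lemma 17. It suffices to show, for each component $F$, that matches $\mu,\nu$ in $\mathcal C(\mathcal K)$ with $h\mu=h\nu$ are equal. For rooted $F$, this is Lemma 16.

Otherwise, let $H$ be the graph whose vertices, edges and marks are the pairs $(\mu(t),\nu(t))$, for $t$ a vertex, edge or mark of $F$. Then $F$ maps onto $H$. As $F$ is not floating, $H$ contains a cycle.

Both projections $H\to\mathcal C(\mathcal K)$ are immersions. Indeed, let $(e,f)$ and $(e,f')$ be $R$-edges at $(u,v)$. Then $f,f'$ are $R$-edges at $v$ with $h(f)=h(e)=h(f')$, so $f=f'$. Marks and the second projection are treated in the same way.

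An immersion into $\mathcal C(\mathcal K)$ sends every vertex of a cycle to an individual. If not, choose a vertex of the cycle whose image $w$ is anonymous and as deep as possible. There is no loop at $w$, so the cycle has two distinct edges at this vertex. Both must be sent to the parent edge of $w$, which an immersion does not allow.

Hence, for some variable $t$, both $\mu(t)$ and $\nu(t)$ are individuals. They are equal because $h$ fixes individuals. Lemma 16 gives $\mu=\nu$.

*Rewriting.* It suffices to rewrite each component and take the conjunction. Fact 2 covers the rooted ones. Let $F$ be another component. For a nonempty set $S$ of its variables, let $F_S$ be $F$ with $S$ as answer variables. This query is rooted, so it has a rewriting $\Phi_S$.

On $\mathcal A$, the query $\exists S.\,\Phi_S$ returns a finite number $N_S$. It is the number of matches of $F$ in $\mathcal C(\mathcal K)$ that send all of $S$ to individuals. Every match sends some variable to an individual, since $F$ is not floating. By inclusion and exclusion,
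$$F^{\mathcal C(\mathcal K)}=\sum_{|S|\text{ odd}}N_S-\sum_{|S|\text{ even},\,S\neq\emptyset}N_S,$$
which is expressible in $\mathrm{BALG}^1_\varepsilon$.

The LogSpace bound follows from Fact 2. With binary numbers, evaluating a fixed rewriting takes polynomially many arithmetic operations on numbers of polynomial length. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 8.** Take a homomorphism from $F$ onto a tree $T$, and fix an atom $\alpha$ of $F$. The graph $H$ has $\|H\|$ edges or marks with the label of $\alpha$. Map the image of $\alpha$ in $T$ to any one of them. This extends to all of $T$, because each vertex reached has positive weight and hence has edges and marks of every kind. We obtain $\|H\|$ matches that differ on $\alpha$. If all weights are at most 1, a match is determined by the image of $\alpha$. ∎

If a finite balanced graph $B$ is a subgraph of a balanced graph $H$, let $H-B$ result from deleting the edges and marks of $B$. This graph is balanced and has weight $\|H\|-\|B\|$. For a model $\mathcal I$ of $\mathcal T_\Sigma$, the expressions $\|\mathcal I\|$ and $\mathcal I-B$ refer to its restriction to $\Sigma$.

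Let $m$ be the number of atoms of $q$. A *completion* $\widehat H$ of a finite graph $H$ over $\Sigma$ is built as follows.

1. Give each vertex, as its weight, its total number of edge ends and marks, or 1 if it has none.
2. Add the marks missing for this weight, and supply each missing $R$-edge by an edge to a fresh vertex of weight 1. Treat the fresh vertices in the same way, except that those at distance $m+1$ from $H$ receive only their marks.
3. For each $P$, as many outgoing as incoming edges are still missing, namely the total weight minus the number of edges labelled $P$. Pair them arbitrarily to form the *closing edges*.

The graph $\widehat H$ is balanced and, for fixed $q$, has size linear in that of $H$. Without its closing edges, it is $H$ with trees attached. Closing edges lie at distance $m+1$ from $H$, so:

> (∗) A connected subgraph of $\widehat H$ that has at most $m$ edges and contains a vertex of $H$ contains no closing edge.

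Let $U$ be a completion of a single vertex, called its *root*. All its weights are 1.

**Lemma 18.** *There is a nonempty finite balanced graph $\Gamma$, with all weights 1, in which the components of $q$ that are neither rooted nor floating have no match.*

*Proof.* Each role name defines a permutation of the vertices of $U$. Let $\Gamma$ be the Cayley graph of the group generated by these permutations, with one mark of each name at each vertex. A nontrivial word of length at most $m$ moves the root of $U$, so no closed walk in $\Gamma$ spells it. By Proposition 4, each component in question has a cycle spelling such a word. ∎

**Proof of Lemma 9.** Replace all variables of $q$ by one individual $b$, and let $\mathbf a=(b,\dots,b)$. Let $B$ be a completion of the resulting graph, with individuals as its vertices. Let $F_1,\dots,F_r$ be the floating components, so $r\ge1$. Let $g\geq 1$ be the number of matches in $B$ of the rest of $q(\mathbf a)$, with $g=1$ if the rest is empty. Put
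$$\gamma=\|\Gamma\|,\qquad p(t)=g\prod_{i=1}^r\big(F_i^B+\gamma t\big).$$

Every model $\mathcal I$ satisfies $\|\mathcal I\|=|W^{\mathcal I}|\ge|Y^{\mathcal I}|\ge|\mathsf{Cap}^{\mathcal I}|$. Matches in $B$ differ from matches in $\mathcal I-B$. Applying Lemma 8 to $\mathcal I-B$ therefore gives
$$|\mathsf{Cap}^{\mathcal I}|\ge\|B\|+\gamma t\quad\Longrightarrow\quad q^{\mathcal I}(\mathbf a)\ge p(t).\tag{1}$$

Let $\Delta_1$ be the set of elements with an incoming $Z_1$-edge, and let $\Delta_2$ contain all other elements except $o$. By disjointness, $o\notin\Delta_1$ and all $Z_2$-edges end in $\Delta_2$. So the total of $\mathsf{Cap}$ on $\Delta_j$ is at least $\gamma N$. It is also at least $\gamma\sum_{a_i\in\Delta_j}n_i$. Adding the contribution of $o$ gives $|\mathsf{Cap}^{\mathcal I}|\ge\|B\|+\gamma\kappa$, and (1) gives $q^{\mathcal I}(\mathbf a)\geq p(\kappa)$.

For the converse, take a set $X$ attaining $\kappa$. Send $\gamma N$ edges labelled $Z_1$ from $o$ to the $a_i$ with $i\in X$, as far as their capacities allow. Send any surplus to a fresh element whose capacity equals that surplus. Do the same for $Z_2$ and the remaining $a_i$, with another fresh element. The total capacity is now $\|B\|+\gamma\kappa$.

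Add $\kappa$ disjoint copies of $\Gamma$, so that the total weight is the same number. Add $Y$-edges along a bijection from the $\mathsf{Cap}$-marks to the $W$-marks. This is a model. By Lemma 8, each $F_i$ has $F_i^B+\gamma\kappa$ matches. The other components match only inside $B$, by connectedness if they are rooted and by Lemma 18 otherwise. The answer is thus $p(\kappa)$. ∎

**Proof of Theorem 10.** *1.* Take $s=1$, $n_1=2$ and $N=1$, so $\kappa=3$. The rooted CQs $Z_1(o,a_1)$ and $Z_2(o,a_1)$ have certain answer 0, as the canonical model shows. In any model where both are 0, the $Z_1$-edges and $Z_2$-edges from $o$ end in two disjoint sets avoiding $o$ and $a_1$. The total capacity is then at least $\|B\|+4\gamma$. By (1), the answer to $q$ is at least $p(4)>p(3)$.

*2.* Suppose that $\Phi$ is a rewriting. Let $D$ consist of $o$ and the individuals of $B$ and $\Phi$, and choose $a_1,a_2,\dots$ outside $D$. Let $\mathcal A_n$ be the ABox with $s=N=n$ and all $n_i=2$. By Lemma 9, the certain answer is $p(2n)$ for even $n$ and $p(2n+1)$ for odd $n$.

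The *pattern* of a tuple over $D\cup\{a_1,\dots,a_n\}$ records its entries from $D$ and the equalities among its other entries. We claim that each subquery of $\Phi$ has two properties on $\mathcal A_n$:

- it is 0 on tuples containing any other individual;
- for each pattern, its value on tuples of that pattern is given by one polynomial in $n$, for all large $n$.

This holds for atoms and is preserved by sums, products and equalities. It is preserved by maximum, truncated difference and duplicate elimination, because a polynomial eventually has constant sign. Quantifying one variable gives a finite sum over patterns. Each term has coefficient 1 or $n-j$, where $j$ is the number of distinct $a_i$ already in the tuple. This proves the claim.

So $\Phi^{\mathcal A_n}(\mathbf a)$ is eventually a polynomial in $n$. It agrees with $p(2n)$ for all large even $n$, and hence for all large $n$. For odd $n$, this contradicts $p(2n+1)>p(2n)$.

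*3.* Partition asks whether positive binary integers $n_1,\dots,n_s$ with sum $2N$ have a subfamily with sum $N$. It is NP-complete [Karp, 1972]. Such a subfamily exists exactly when $\kappa=2N$, and otherwise $\kappa>2N$. Hence none exists exactly when the certain answer is at least $p(2N)+1$. ∎

**Proof of Corollary 11.** By Theorem 6, statement 1 implies statements 2 and 4 and tractability. Statement 2 implies 3 by Fact 2. If 1 fails, then Theorem 10 refutes 3 and 4 and gives coNP-hardness. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 13.** Write $q^{\mathcal I}=\sum_u\prod_{i=1}^m C_i^{\mathcal I}(u)$. Predicates outside $q$ and $\mathcal T$ are irrelevant. A *profile* $v$ assigns a value in $\mathbb N\cup\{\infty\}$ to each concept over the remaining predicates and satisfies the axioms of $\mathcal T$. Its *cost* is $\prod_i v(C_i)$.

A family of profiles $(v_u)$, indexed by a set containing the individuals of $\mathcal A$, is *admissible* if

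- $v_a(C)\ge C^{\mathcal A}(a)$ for all these individuals $a$ and all $C$;
- $\sum_u v_u(\exists P)=\sum_u v_u(\exists P^-)$ for all $P$.

Each model gives an admissible family whose total cost is the answer. Conversely, a countable admissible family gives a model with that answer: after placing the ABox edges, pair the missing outgoing and incoming edges of each role name.

The *$j$-th layer* of $v$, for $j\ge1$, is the 0/1 profile that is 1 on $C$ exactly when $v(C)\ge j$. Let $M$ be the largest value $C^{\mathcal A}(a)$. For each individual $a$ of $\mathcal A$, replace $v_a$ by $\min(v_a,M)$ and move its layers $j>M$ to fresh elements. Split every other profile entirely into its layers. This preserves admissibility.

It also does not increase the cost. Let $t=\min_i v(C_i)$. Exactly the layers $j\le t$ have cost 1, and the cost of $v$ is at least $t^m\ge t$. For an individual with $t\le M$, the moved layers cost nothing. For one with $t>M$, the new total is $M^m+t-M\le t^m$.

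Consider choices of profiles $v_a$ with $C^{\mathcal A}(a)\le v_a(C)\le M$ for the individuals of $\mathcal A$. Such a choice has a *sum vector* $\sigma$, where $\sigma_0$ is the total cost and $\sigma_R=\sum_a v_a(\exists R)$. We have shown that $q^{\mathcal K}<k$ exactly when, for some sum vector, there are numbers $x_z\in\mathbb N\cup\{\infty\}$, one per 0/1 profile $z$, with

$$
\begin{gathered}
\sigma_0+\sum_z x_z\,\mathrm{cost}(z)<k,\\
\sigma_P+\sum_z x_z\,z(\exists P)=\sigma_{P^-}+\sum_z x_z\,z(\exists P^-)\quad\text{for all }P.
\end{gathered}
$$

Distinguish cases according to which of $k$ and the $x_z$ are infinite. Each case is a fixed Presburger condition. By quantifier elimination, it is a fixed Boolean combination of linear inequalities and congruences. Sum vectors have polynomially bounded entries, so all candidates can be enumerated and tested in logarithmic space.

It remains to recognise the sum vectors. They are the exponent vectors of the monomials in
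$$\prod_a\ \sum_{v_a}\ y_0^{\mathrm{cost}(v_a)}\prod_R y_R^{v_a(\exists R)}.$$
This polynomial has a fixed number of variables. Its degrees are below some $\delta$ and its coefficients below $2^\beta$, with $\delta$ and $\beta$ polynomial in the input size. Substitute $2^{\beta\delta^i}$ for the $i$-th variable, counting from 0. Each coefficient then occupies its own block of bits in a product of polynomially many integers, each computable in logarithmic space. Iterated integer multiplication is in uniform $\mathrm{TC}^0$, and hence in LogSpace [Hesse et al., 2002]. ∎

**Proof of Theorem 14.** The query $q$ is a single floating component. Replace each concept atom $A(x)$ by $P_0(x,y)$ with a fresh variable $y$, and call the result $F$. It has $m$ atoms, is floating, and is not a star. It has the same number of matches as $q$ in every balanced graph. Both TBoxes below contain $\mathcal T_\Sigma$, so we may work with $F$.

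The graph $F$ is simple. It has no loops, and two atoms on the same pair of variables would map to the same tree edge and thus be a repeated atom.

A *tree image* of $F$ is a tree onto which $F$ maps surjectively. Let $\delta$ be the largest diameter of a tree image.

#### Case 1: $\delta\ge3$

Put $\ell=\delta-2\ge1$. Fix a tree image $T$ with a path $v_0v_1\dots v_{\ell+2}$. Its ends are leaves of $T$. Let $T^\circ$ be $T$ without these two leaves.

We reduce from the question whether a graph $G=(V,E)$ has an independent set of size $s\le|V|$. This is NP-hard for maximum degree 3 [Garey et al., 1976]. We may also require girth above $2m+1$, since subdividing an edge twice raises the independence number by exactly one [Poljak, 1974].

Orient $G$ arbitrarily. Attach directed trees of new vertices so that every vertex within distance $m$ of $V$ has in-degree 3 and out-degree 3. Replace each arc $(u,v)$ by a copy of $T^\circ$, identifying $v_1$ with $u$ and $v_{\ell+1}$ with $v$. Let $B$ be a completion of the result, with weights $d$. Two properties follow from the construction.

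- Without its closing edges, $B$ has girth above $2m+1$, and distances between vertices of $V$ are $\ell$ times those in $G$.
- The paths of length at most $m$ from $u\in V$ form a tree. As a labelled tree with root $u$, it is the same for all $u$ and all $G$, up to isomorphism.

For $S\subseteq V$, obtain $B_S$ from $B$ by attaching a copy $U_u$ of $U$ by its root to each $u\in S$. This graph is balanced. In any graph containing $B$, call a match of $F$ *mixed* if it uses both an edge of $B$ and an edge outside $B$. Let $\mathrm{mix}(S)$ be the number of mixed matches in $B_S$.

**Claim A.** *There is a constant $c_0$, independent of $G$, such that $\mathrm{mix}(S)\ge c_0|S|$, with equality exactly when $S$ is independent.*

The image of a mixed match is connected and contains a vertex of $S$. It contains the root of each $U_u$ whose edges it uses. By (∗), it has no closing edge of $B$ or of any $U_u$. By the girth bound, it is a tree.

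By the second property of $B$, the number of mixed matches using $U_u$ and no other copy of $U$ is a constant $c_0$.

Suppose that a match uses both $U_u$ and $U_v$, with $u\ne v$. Its image contains a path from $u$ to $v$ in $B$, extended by an edge of $U_u$ and an edge of $U_v$. The path has length at most $\delta-2=\ell$, so $u$ and $v$ are adjacent in $G$.

Conversely, let $(u,v)$ be an arc with $u,v\in S$. Its copy of $T^\circ$ extends to a copy of $T$ by one edge of $U_u$ and one of $U_v$. This yields a mixed match using both, and proves Claim A.

Put $c=c_0+1$. Let $\mathcal T$ extend $\mathcal T_\Sigma$ with the following axioms, for $1\le i,j\le c$ and $i\ne j$:

$$
\begin{gathered}
\mathsf{Src}\sqsubseteq\exists Z,\qquad \exists Z^-\sqsubseteq W,\qquad \exists Z^-\sqsubseteq\mathsf{Cap},\qquad \mathsf{Disj}(\mathsf{Src},\exists Z^-),\\
\mathsf{Cap}\sqsubseteq\exists Y_j,\qquad \exists Y_j^-\sqsubseteq W,\qquad \mathsf{Disj}(\exists Y_i^-,\exists Y_j^-).
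\end{gathered}
$$

This TBox does not depend on $G$. With a fresh individual $o$, the ABox consists of $B$ and

- $\mathsf{Cap}(u)$ with multiplicity $d(u)+1$, for each $u\in V$;
- $\mathsf{Cap}(o)$ with multiplicity $\|B\|+s\|U\|$;
- $\mathsf{Src}(o)$ with multiplicity $s+\sum_{u\in V}d(u)$.

Let $k_0$ be the total multiplicity of $\mathsf{Cap}$ in the ABox, and put
$$k^*=F^B+(ck_0-\|B\|)+c_0s.$$
The ABox and $k^*$ can be written in unary in polynomial time. We show that some model has at most $k^*$ matches exactly when $G$ has an independent set of size $s$. The threshold $k^*+1$ then gives coNP-hardness.

Let $S$ be an independent set of size $s$. Extend $B$ to $B_S$, whose weight is at most $k_0$. Add new vertices, each with one loop per role name and one mark per concept name of $\Sigma$, until the total weight is $ck_0$. Divide the vertices into $c$ classes of weight $k_0$, putting all of $B_S$ in the first.

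Add $Y_j$-edges along a bijection from the $\mathsf{Cap}$-marks to the $W$-marks of class $j$. Add $d(u)+1$ edges labelled $Z$ from $o$ to each $u\in S$, and $d(u)$ to each other $u\in V$. This is a model. It has $F^B$ matches inside $B$, another $ck_0-\|B\|$ using no edge of $B$ by Lemma 8, and $c_0s$ mixed ones by Claim A. The total is $k^*$.

Conversely, let $\mathcal I$ be a model with $F^{\mathcal I}\le k^*$, and put $J=\mathcal I-B$. Let $S$ consist of the vertices of $V$ with positive weight in $J$, and let $e=|\mathsf{Cap}^{\mathcal I}|-k_0\geq 0$. The ranges of the $Y_j$ are disjoint, so
$$\|\mathcal I\|\ge c(k_0+e).$$
In particular, $e$ is finite by Lemma 8.

A vertex $u\in V\setminus S$ receives at most $d(u)$ edges labelled $Z$, because $\exists Z^-\sqsubseteq W$. The individual $o$ receives none, and every other element receives at most its capacity. Counting the $Z$-edges gives
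$$|S|+e\ge s.$$

Next, $\mathcal I$ has at least $\mathrm{mix}(S)$ mixed matches. To see this, delete the closing edges of the $U_u$ from $B_S$. Define a homomorphism $h$ to $\mathcal I$ as the identity on $B$, and by mapping what remains of each $U_u$, which is a tree, into $J$ with its root at $u$. This is possible because $J$ is balanced and $u$ has positive weight in it.

The map $h$ is an immersion: each vertex has at most one $R$-edge outside $B$, and that edge is sent into $J$. The same holds for marks. Moreover, $h$ sends mixed matches to mixed matches. Two mixed matches with the same composition with $h$ agree on every atom sent into $B$, so they are equal by Lemma 16.

Counting the matches in $B$, those in $J$ and the mixed ones now gives
$$k^*\ge F^B+\big(c(k_0+e)-\|B\|\big)+\mathrm{mix}(S).$$
Using $c=c_0+1$ and $|S|+e\ge s$, we obtain
$$c_0s\ \ge\ ce+\mathrm{mix}(S)\ \ge\ c_0s+e+\big(\mathrm{mix}(S)-c_0|S|\big).$$
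By Claim A, $e=0$ and $S$ is independent. Also $|S|\ge s$, as required.

#### Case 2: $\delta\le2$

Fix a tree image and a vertex of it that lies on all its edges. Call the variables mapped to this vertex *centres*, and the others *tips*. Every atom joins a centre and a tip. All atoms at a tip $y$ have the same image, so they are $R_y$-edges at their centres for a single role $R_y$, the *type* of $y$.

Since $F$ is simple and not a star, it has $a\ge2$ centres and $b\ge2$ tips. We define a role $R$, a nonempty set of roles $\tau'$ and a polynomial $\varphi$ in two subcases.

**(i) All tips have the same type $R$.** Then every centre is adjacent to every tip. Otherwise some centre $x$ has distance at least 3 from a tip. Mapping each variable to its distance from $x$ would give a path of length at least 3 as a tree image. Put $\tau'=\{R\}$ and $\varphi(t)=t^a+t^b-t$.

**(ii) There are at least two types.** A *cut* is a partition of the centres into two nonempty parts. A tip *crosses* the cut if it has neighbours in both parts. The *type set* of the cut consists of the types of its crossing tips.

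Every type set has at least two elements. It is nonempty because $F$ is connected. If it were $\{Q\}$, we could contract each part to a vertex, contract all tips of type $Q$ to a third vertex, and merge duplicate edges. The other tips would become leaves, and there is at least one of them. This would give a tree image of diameter at least 3.

Choose an inclusion-minimal type set $\tau$ and a role $R\in\tau$. Put $\tau'=\tau\setminus\{R\}$ and $\varphi(t)=t^b$.

In both subcases, $\varphi(0)=0$ and $\varphi$ is strictly increasing on $\mathbb N$. Call a match *spread* if it is not constant on the centres and, in subcase (i), also not constant on the tips. Call two edges *parallel* if they have the same label, source and target.

**Claim B.** *A balanced graph of finite total weight, with weights $d$, has at least $\sum_u\varphi(d(u))$ matches that are not spread. Equality holds if it has no parallel edges.*

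Send all centres to $u$. For each tip $y$, choose an $R_y$-edge at $u$ and send all atoms of $y$ to it. This gives $d(u)^b$ matches. Without parallel edges, every match that is constant on the centres arises in this way. This settles (ii).

In (i), exchanging centres and tips gives a second family of $\sum_u d(u)^a$ matches. The matches in both families are those sending all atoms to one edge, and there are $\sum_u d(u)$ of them. This proves Claim B.

Now take any graph $G=(V,E)$ and $1\le s\le|V|$. For $S\subseteq V$ of size $s$, let $H_S$ be the simple bipartite graph with $V$ on one side and the following vertices on the other:

- for each $e=\{u,v\}\in E$ and $Q\in\tau'$, a vertex $w_{e,Q}$ reached by a $Q$-edge at $u$ and a $Q$-edge at $v$;
- a *hub*, reached by an $R$-edge at each $u\in S$;
- $|V|-s$ *sinks*, reached by one $R$-edge at each $u\in V\setminus S$, along an arbitrary bijection.

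Call the edges in the last two items *selectors*. The number of edges of each role at each vertex does not depend on $S$ or the bijection. We can therefore choose the completions $\widehat H_S$ to differ only in their selectors. Let $d$ be their common weights. They have no parallel edges, because $H_S$ is simple and every other edge has an end of weight 1.

**Claim C.** *$\widehat H_S$ has a spread match if and only if $S$ is not independent.*

Suppose that $e=\{u,v\}\in E$ lies within $S$. In (i), map the centres onto $\{u,v\}$ and the tips onto the hub and $w_{e,R}$. In (ii), take a cut with type set $\tau$ and map its parts to $u$ and $v$. Send crossing tips of type $R$ to the hub, and crossing tips of type $Q\in\tau'$ to $w_{e,Q}$. Send each other tip along any edge of its type at the image of its neighbours. Both matches are spread.

Conversely, let $\mu$ be a spread match. Call a tip *split* if its neighbours do not all have the same image. A split tip exists because $F$ is connected. Its image has weight at least 2 and so lies in $H_S$. By (∗), $\mu$ maps into the graph $H'$ obtained from $\widehat H_S$ by deleting the closing edges. This graph is $H_S$ with trees attached. Extend the bipartition of $H_S$ to $H'$. All centres are mapped to one side and all tips to the other.

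In (i), two centre images and two tip images form a 4-cycle, which must lie in $H_S$. Its two vertices in $V$ have two common neighbours. These must be the hub and a vertex $w_{e,R}$, so $e$ lies within $S$.

In (ii), we first show that no atom of a split tip $y$ is mapped to a bridge of $H'$. Suppose that one is mapped to a bridge $f$. Then $y$ has neighbours mapped to both sides of $f$, so $f$ defines a cut. Each crossing tip has an atom mapped to $f$. By bipartiteness, the centres of these atoms all go to the same end of $f$. All crossing tips thus have type $R_y$, which is impossible. Hence the atoms of split tips are mapped to edges of $H_S$ that do not meet a sink.

Let $u$ be the image of any centre, and consider the cut that separates the centres mapped to $u$ from the others. Its crossing tips are split. Each type in its type set is therefore the role of an edge of $H_S$ at $u$. A vertex of $H_S$ outside $V$ has edges of only one role, so $u\in V$. The type set is then contained in $\tau$, and equals $\tau$ by minimality.

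A crossing tip of type $R$ uses the selector at $u$. This selector does not lead to a sink, so $u\in S$. Thus all centre images lie in $S$. A crossing tip of type $Q\in\tau'$ is mapped to some $w_{e,Q}$, and both ends of $e$ are centre images. So $e$ lies within $S$, which proves Claim C.

Let the TBox be $\mathcal T_\Sigma$, let the ABox be $\widehat H_S$ without its selectors, and put $k^*=\sum_u\varphi(d(u))$. These do not depend on $S$ and can be written in unary in polynomial time.

If $S$ is an independent set of size $s$, then $\widehat H_S$ is a model with exactly $k^*$ matches, by Claims B and C.

Conversely, take a model with at most $k^*$ matches. Its total weight is finite by Lemma 8, and each individual $u$ of the ABox has weight at least $d(u)$. By Claim B and strict monotonicity of $\varphi$, these weights equal $d(u)$, all other weights are 0, and there is no spread match. Over $\Sigma$, the model therefore adds exactly one $R$-edge at each vertex of $V$. Of these edges, $s$ reach the hub and one reaches each sink. So its restriction to $\Sigma$ is some $\widehat H_S$, and $S$ is independent by Claim C.

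Hence the certain answer is at least $k^*+1$ exactly when $G$ has no independent set of size $s$. ∎

**Proof of Corollary 15.** Stars are floating, so the three cases are disjoint. They follow, respectively, from Theorem 6, from Theorems 10 and 13, and from Theorem 14. ∎
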